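# A pathwise convergence proof for recursive estimators with Markovian jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive estimator confined to finitely many disjoint compact sets can be restarted in a randomly chosen set whenever it leaves the current one. This paper gives a short, self-contained proof of the almost sure convergence theorem of Huang and Hjalmarsson for this scheme. Their hypotheses on the gains, the noise, the state dynamics and the mean ODE are kept. Three regularity conditions, not listed in their statement, are made explicit: the update function grows more slowly than every $e^{c|\phi|^2}$, the state matrices are continuous, and the update function is continuous in the mean. Examples show that the statement is false if any one of the three is dropped. For i.i.d. noise and nonincreasing gains, the classical Poisson-equation conditions may be used instead.

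*Keywords:* Recursive estimation; Stochastic approximation; Markovian jumps; Resetting; ODE method

## 1. Introduction

Stochastic approximation goes back to the root-finding procedure of Robbins and Monro [1] and is a standard tool in identification, adaptive control and signal processing (see, e.g., [2–5]). Its analysis usually rests on a comparison with an ODE (ordinary differential equation), and resetting is often used to keep the iterates where that comparison is valid (see [6,7]). Huang and Hjalmarsson [8] considered the case in which this region consists of disjoint sets $D_1,\dots,D_M$ and the true value lies in one of them, say $D_M$. Their estimator jumps to a randomly chosen set whenever it leaves the current one, and their main result [8, Theorem 3.1] is its almost sure convergence. The proof has five stages: the state is bounded, the estimator hits the boundary of each wrong set it visits, it enters $D_M$, it eventually stays there, and it converges. For related schemes, the resets are often controlled by estimating the probability that a further one occurs (see, e.g., [9,10]).

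This paper derives the theorem from one pathwise fact: with probability one, every sufficiently late stretch without jumps follows the ODE. A late jump into $D_M$ is then the last jump, and a last jump into any other set is impossible. No exit-time estimate, lock-in probability, Lyapunov function or Poisson equation is needed. The comparison with the ODE is proved here in full. Apart from elementary probability, it uses only Burkholder's inequality, the Arzelà–Ascoli theorem and continuous dependence for ODEs.

The hypotheses preceding the theorem in [8] put no growth or continuity condition on the update function and no continuity condition on the state matrices. Read literally, the statement is therefore false (see Section 4). Assumption 2.1 supplies mild conditions of this kind. It still admits discontinuous updates, non-monotone gains and noise that is not identically distributed. Proposition 3.2 covers the alternative regularity conditions of Benveniste, Métivier and Priouret [4].

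The ingredients have well-known sources. Freezing the parameter is the basic device of the ODE method [2,5]. Combining a high-moment martingale bound with the Borel–Cantelli lemma follows [4,11]. The compactness argument is that of Kushner and Clark [3], and its conclusion is the asymptotic pseudotrajectory property of [11] restricted to stretches without jumps (see [12] for hybrid systems). The closest precedent for showing path by path that resets cease is Chen's analysis of expanding truncations [7]. Our continuity condition is a rate-free relative of condition H4 of Fort et al. [9]. The contribution is the assembly of these ideas into a short complete proof.

## 2. Stochastic approximation with event-triggered jumps

Let $D_1,\dots,D_M$ be pairwise disjoint compact sets with union $D$, and fix points $\xi_m\in\operatorname{int}D_m$. Starting from one of these points and a given vector $\Phi_0$, the algorithm of [8] computes

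$$\Phi_{n+1}=A(x_n)\Phi_n+B(x_n)\eta_n, \tag{1}$$

$$x_{n+1-}=x_n+\gamma_{n+1}H(x_n,\Phi_{n+1}), \tag{2}$$

where $A$, $B$ and $H$ are Borel functions. If $x_n\in D_j$, it then sets

$$x_{n+1}=\begin{cases}x_{n+1-}, & x_{n+1-}\in D_j,\\ \xi_m \text{ with probability } p_{jm}>0, & x_{n+1-}\notin D_j.\end{cases} \tag{3}$$

In the second case a *jump* occurs at time $n+1$, and $m$ is drawn using fresh randomness. We call $[n,k]$ a *run* if $n\le k$ and no jump occurs at the times $n+1,\dots,k$. A random $\Phi_0$ independent of the noise can be handled by conditioning.

The following hypotheses are those of [8]. The gains satisfy

$$\gamma_n\ge0,\qquad \sum_n\gamma_n=\infty,\qquad \sum_n n\gamma_n^\alpha<\infty\quad\text{for some }\alpha>1. \tag{4}$$

The $\eta_n$ are independent, and

$$\sup_n\mathbb E\,e^{\bar\varepsilon|\eta_n|^2}<\infty\quad\text{for some }\bar\varepsilon>0. \tag{5}$$

The matrices $A$ and $B$ are bounded on $D$, and there are $C<\infty$ and $\lambda\in(0,1)$ such that

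$$\|A(z_l)\cdots A(z_1)\|\le C\lambda^l\qquad(l\ge1,\ z_1,\dots,z_l\in D). \tag{6}$$

This is uniform exponential stability, which [8] records as the equivalent form of its bounded input–bounded output assumption. Finally, let $\Phi_n(z)$ be the solution of (1) with $x_i\equiv z$ and a fixed initial vector. The mean field

$$h(z)=\lim_{n\to\infty}\mathbb E\,H(z,\Phi_n(z)) \tag{7}$$

is assumed to exist for every $z\in D$.

To state the regularity conditions, put $\Gamma(r)=\sup\{|H(x,\phi)|:x\in D,\ |\phi|\le r\}$. Let $\operatorname{osc}_\delta(x,\phi)$ be the diameter of the set of values taken by $H$ at the points $(x',\phi')$ with $x'\in D$ and $|x'-x|+|\phi'-\phi|<\delta$. This function is lower semicontinuous in $(\delta,x,\phi)$ and hence Borel.

**Assumption 2.1.**

- **(R1)** $\sup_{r\geq 0} e^{-cr^2}\Gamma(r)<\infty$ for every $c>0$.
- **(R2)** $A$ and $B$ are continuous on $D$.
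- **(R3)** $\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb E\operatorname{osc}_\delta(z,\Phi_n(z))=0$ for every $z\in D$.

Every continuous $H$ of polynomial growth satisfies (R1) and (R3), and so do many discontinuous ones (see Remark 3.1).

## 3. Convergence analysis: a pathwise argument

Consider the ODE

$$\dot y=h(y), \tag{8}$$

and write $y(v;z)$ for its solution with $y(0;z)=z$. As is implicit in this notation, $h$ is taken to be a continuous vector field, with unique solutions, on an open set containing $D$. Then $y$ is continuous in $(v,z)$ [13, Chapter V, Theorem 2.1]. The hypotheses of [8] on (8) are as follows.

- **(O1)** For $m<M$, the set $D_m$ lies in the domain of attraction of an attractor $x_m^*$ that is at positive distance from $D_m$.
- **(O2)** The set $D_M$ lies in the domain of attraction of an asymptotically stable equilibrium $x_*\in\operatorname{int}D_M$, and $Y_M=\{y(v;\xi_M):v\ge0\}\subset\operatorname{int}D_M$.

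**Theorem 3.1.** *Suppose that (4)–(7), (O1), (O2) and Assumption 2.1 hold. Then, almost surely, algorithm (1)–(3) makes finitely many jumps and $x_n\to x_*$.*

**Proof.** Step 1 gives a law of large numbers. Step 2 uses it to replace $H$ by $h$ on runs, and Step 3 deduces that runs follow the ODE. Step 4 concludes.

Let $\mathcal F_n$ be generated by $\eta_0,\dots,\eta_{n-1}$ and $x_0,\dots,x_n$, so that $(\eta_i)_{i\ge n}$ is independent of $\mathcal F_n$. Put

$$t_n=\gamma_1+\dots+\gamma_n,\qquad b=\frac1{4\alpha},\qquad s(n)=n-\lfloor n^b\rfloor .$$

Then $\gamma_n=O(n^{-4b})$ by (4), and $s(n)$ is nondecreasing with $s(n)\sim n$. The letter $C$ denotes deterministic constants. In almost sure statements, the constants in $O(\cdot)$ and the meaning of "large $n$" may depend on the sample path.

By (6), $|\Phi_n|$ and $|\Phi_n(z)|$ are at most $CV_n$, where

$$V_n=1+\sum_{i=0}^{n-1}(n-i)\lambda^{n-i}|\eta_i|.$$

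The weights have bounded sum, so (5) and convexity give $\sup_n\mathbb E e^{cV_n^2}<\infty$ for some $c>0$. Hence $V_n$ is bounded in every $L^p$, $p<\infty$, and by (R1) so is $\Gamma(CV_n)$ for any $C$. By Markov's inequality and the Borel–Cantelli lemma, such sequences are a.s. $O(n^\kappa)$ for every $\kappa>0$. In particular, a.s.,

$$|\Phi_n|=O(n),\qquad \gamma_n\big(|H(x_{n-1},\Phi_n)|+|h(x_{n-1})|\big)=O(n^{-2b}). \tag{9}$$

*Step 1: If $Z_n$ is $\mathcal F_n$-measurable, bounded in every $L^p$, and $\mathbb E[Z_n\mid\mathcal F_{s(n)}]=0$, then*

$$\sup_{k>n}\frac{\big|\sum_{i=n+1}^k\gamma_iZ_i\big|}{1+t_k-t_n}\to0\quad\text{a.s.} \tag{10}$$

We may assume that $Z_n$ is scalar. Let $J$ be an interval of integers in the block $[2^j,2^{j+1})$, and put $\gamma(J)=\sum_{i\in J}\gamma_i$ and $L=\lfloor2^{(j+1)b}\rfloor$. On each residue class modulo $L$, the terms $\gamma_iZ_i$, $i\in J$, are martingale differences. For martingale differences $d_i$ and $p\ge2$, Burkholder's inequality [14, Theorem 2.10] and Minkowski's inequality give $\|\sum d_i\|_p\le C_p(\sum\|d_i\|_p^2)^{1/2}$. Adding the $L$ classes, we obtain

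$$\Big\|\sum_{i\in J}\gamma_iZ_i\Big\|_p\le C_pL\Big(\sum_{i\in J}\gamma_i^2\Big)^{1/2}\le C_p2^{-jb}\big(1+\gamma(J)\big).$$

Thus the inequality $|\sum_{i\in J}\gamma_iZ_i|\le2^{-jb/2}(1+\gamma(J))$ fails with probability at most $C_p2^{-jbp/2}$. The block contains at most $4^j$ intervals. Taking $p>4/b$, we see from the Borel–Cantelli lemma that a.s. the inequality holds for all large $j$ and all $J$. Now split $(n,k]$ along the blocks and sum the geometric series to get (10).

*Step 2: Almost surely,*

$$\rho_n:=\sup_{k:\ [n,k]\text{ is a run}}\frac{\big|x_k-x_n-\sum_{i=n+1}^k\gamma_ih(x_{i-1})\big|}{1+t_k-t_n}\to0. \tag{11}$$

Fix $\varepsilon>0$ and write $s=s(n)$. For $z\in D$ and $\delta\in(0,1]$, define

$$\Psi_n(z)=\sum_{i=s}^{n-1}A(z)^{n-1-i}B(z)\eta_i,\qquad U_n=1+\sum_{i=s}^{n-1}(n-i)\lambda^{n-i}|\eta_i|,$$

$$u_n(z)=H(z,\Psi_n(z)),\qquad w_n(z)=\operatorname{osc}_{\delta^2U_n}(z,\Psi_n(z)).$$

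Here $u_n(z)$ will approximate the update and $w_n(z)$ will bound the error. Both are independent of $\mathcal F_s$ and at most $2\Gamma(CV_n)$ in norm.

We first estimate their means. On the event $\{U_n\le1/\delta,\ |\Phi_n(z)-\Psi_n(z)|<\delta\}$, both $w_n(z)$ and $|u_n(z)-H(z,\Phi_n(z))|$ are at most $\operatorname{osc}_{2\delta}(z,\Phi_n(z))$. Since $\Phi_n(z)-\Psi_n(z)=A(z)^{n-s}\Phi_s(z)\to0$ in probability, the complementary event has probability at most $C\delta+o(1)$. By the Cauchy–Schwarz inequality, it contributes at most $C\sqrt\delta+o(1)$ to either mean. So, by (R3) and (7), we can fix $\delta=\delta(z)$ such that

$$\mathbb Ew_n(z)\le\varepsilon,\qquad|\mathbb Eu_n(z)-h(z)|\le\varepsilon\qquad\text{for all large }n. \tag{12}$$

Next we compare $\Psi_n(z)$ with the true state. Iterate (1) from time $s$. The coefficient of $\eta_i$ is $A(x_{n-1})\cdots A(x_{i+1})B(x_i)$. Replacing its $n-i$ factors one at a time by $A(z)$ or $B(z)$, and using (6), gives

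$$|\Phi_n-\Psi_n(z)|\le C\lambda^{n-s}|\Phi_s|+CU_n\max_{s\le i<n}\big(\|A(x_i)-A(z)\|+\|B(x_i)-B(z)\|\big).$$

The first term tends to zero a.s. by (9). As $A$, $B$ and $h$ are continuous and $U_n\ge1$, there is a deterministic $r(z)>0$ with the following property. Almost surely, for large $n$, if $x_s,\dots,x_{n-1}$ are within $2r(z)$ of $z$, then $|x_{n-1}-z|+|\Phi_n-\Psi_n(z)|<\delta^2U_n$ and

$$|H(x_{n-1},\Phi_n)-u_n(z)|\le w_n(z),\qquad|h(x_{n-1})-h(z)|\le\varepsilon. \tag{13}$$

Cover $D$ by finitely many of the open balls with centre $z\in D$ and radius $r(z)$. Let $z_n$ be the centre of the first one containing $x_s$. If $[s,n]$ is a run, then the iterates in it are within $O(n^{-b})$ of $x_s$ by (9), so (13) holds with $z=z_n$ for large $n$.

The sequences

$$Z_n=u_n(z_n)-\mathbb E[u_n(z_n)\mid\mathcal F_s],\qquad Z_n'=w_n(z_n)-\mathbb E[w_n(z_n)\mid\mathcal F_s]$$

satisfy the hypotheses of Step 1. Since $z_n$ is $\mathcal F_s$-measurable and takes finitely many values, the two conditional expectations are the means in (12) evaluated at $z=z_n$. Therefore, a.s., for all large $n$ such that $[s(n),n]$ is a run,

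$$|H(x_{n-1},\Phi_n)-h(x_{n-1})-Z_n|\le Z_n'+3\varepsilon. \tag{14}$$

For a run $[n,k]$, the numerator in (11) is the norm of $\sum_{i=n+1}^k\gamma_i\big(H(x_{i-1},\Phi_i)-h(x_{i-1})\big)$. The terms with $s(i)<n$ form an initial segment of length $O(n^b)$, so they contribute $O(n^{-b})$ by (9). All remaining terms satisfy (14) when $n$ is large. Applying (10) to $Z$ and $Z'$ gives $\limsup\rho_n\le3\varepsilon$ a.s. Letting $\varepsilon\to0$ along a sequence proves (11).

From now on, fix a sample path on which (9) and (11) hold.

*Step 3: For every $T>0$, as $n\to\infty$,*

$$\sup\big\{|x_k-y(t_k-t_n;x_n)|:\ [n,k]\text{ is a run},\ t_k-t_n\le T\big\}\to0. \tag{15}$$

Take any runs $[n_j,k_j]$ with $n_j\to\infty$ and $T_j=t_{k_j}-t_{n_j}\le T$. It suffices to show that the error tends to zero along a subsequence. For $0\le v<T_j$, let $X_j(v)=x_i$ when $t_i\le t_{n_j}+v<t_{i+1}$. For $T_j\le v\le T$, let $X_j(v)=x_{k_j}$. By (11) and $\gamma_n\to0$, the functions

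$$\bar X_j(v)=x_{n_j}+\int_0^{\min(v,T_j)}h(X_j(\tau))\,d\tau$$

satisfy $\bar X_j-X_j\to0$ uniformly on $[0,T]$. They are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, along a subsequence $T_j\to T_\infty$, and $\bar X_j$ and $X_j$ converge uniformly to a continuous function $X$. Passing to the limit in the integral shows that $X$ solves (8) on $[0,T_\infty]$. Hence $x_{k_j}$ and $y(T_j;x_{n_j})$ both tend to $y(T_\infty;X(0))$.

*Step 4: Conclusion.* In $D_M$, the restriction on the duration in (15) can be removed:

$$\Delta_n:=\sup\big\{|x_k-y(t_k-t_n;x_n)|:\ [n,k]\text{ is a run in }D_M\big\}\to0, \tag{16}$$

with $\sup\emptyset=0$. To see this, let $\varepsilon>0$. By stability, $x_*$ has an open neighbourhood $W$ whose forward orbits stay within $\varepsilon$ of $x_*$. The open sets $\{z:y(v;z)\in W\}$, $v\ge0$, cover the compact set $D_M$. So there is $T$ such that $|y(v;z)-x_*|\le\varepsilon$ for all $v\ge T$ and $z\in D_M$.

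Runs with $t_k-t_n\le T+1$ are covered by (15). For a longer run with $n$ large, choose $i\in[n,k]$ with $T\le t_k-t_i\le T+1$. By (15), $x_k$ is within $\varepsilon$ of $y(t_k-t_i;x_i)$. Both this point and $y(t_k-t_n;x_n)$ are within $\varepsilon$ of $x_*$. Thus $\limsup\Delta_n\le3\varepsilon$, which proves (16).

*The jumps cease.* By (O2), the compact set $Y_M\cup\{x_*\}$ is at some distance $d>0$ from the complement of $D_M$. By (9) and (16), there is $N$ such that $\Delta_n<d/2$ and $|x_{n+1-}-x_n|<d/2$ for all $n\ge N$. Suppose that $x_n=\xi_M$ for some $n\ge N$. If $[n,k]$ is a run, then $x_{k+1-}$ is at distance less than $d$ from $Y_M$, so $[n,k+1]$ is a run too. By induction, there is no jump after time $n$.

A path with infinitely many jumps must therefore miss $\xi_M$ at every jump from some point on. For each $l$, the probability that jumps number $l+1,\dots,l+q$ all occur and all miss $\xi_M$ is at most $(1-\min_jp_{jM})^q$. This tends to zero as $q\to\infty$, so the number of jumps is finite a.s.

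*The last run converges to $x_*$.* After the last jump, the iterates stay in one set $D_m$. Choose a convergent subsequence $x_{n_j}\to z\in D_m$. Given $v\ge0$, choose $k_j\ge n_j$ with $t_{k_j}-t_{n_j}\to v$, which is possible by (4). Then $x_{k_j}\to y(v;z)$ by (15), so $y(v;z)\in D_m$ for every $v\ge0$. By (O1), this forces $m=M$. Finally, $y(t_k-t_n;x_n)\to x_*$ as $k\to\infty$, so

$$\limsup_{k\to\infty}|x_k-x_*|\le\Delta_n$$

for every large $n$. Now (16) completes the proof. $\square$

**Remark 3.1.** Under (R1), the variables $\operatorname{osc}_\delta(z,\Phi_n(z))$, $\delta\le1$, are bounded in $L^2$, so (R3) need only be checked in probability. For continuous $H$, it follows from the tightness of $\Phi_n(z)$ and uniform continuity on compact sets. It also holds if $\Phi_n(z)$ converges in law to some $\mu_z$ and $H$ is continuous at $(z,\phi)$ for $\mu_z$-almost every $\phi$. Indeed, the closure of $\{\phi:\operatorname{osc}_\delta(z,\phi)>\varepsilon\}$ lies in $\{\phi:\operatorname{osc}_{2\delta}(z,\phi)>\varepsilon\}$, whose $\mu_z$-measure tends to zero with $\delta$, and the portmanteau theorem applies. This covers sign and indicator updates whose discontinuities carry no limiting mass.

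Conditions (R2) and (R3) were used only to obtain (11). They can therefore be exchanged for the Poisson-equation conditions of [4, Part II, Chapter 1], in the following form.

**Proposition 3.2.** *Theorem 3.1 remains true if Assumption 2.1 is replaced by the following. The $\eta_n$ are i.i.d., the gains are nonincreasing, and there are $C,q,\beta>0$ and a Borel function $\nu$ such that, with $g(x,\phi)=\mathbb E\,\nu(x,A(x)\phi+B(x)\eta_0)$,*

$$H(x,\phi)-h(x)=\nu(x,\phi)-g(x,\phi),\qquad|\nu(x,\phi)|\le C(1+|\phi|)^q,$$

$$|g(x,\phi)-g(x',\phi)|\le C|x-x'|^\beta(1+|\phi|)^q$$

*for all $\phi$ and all $x,x'$ in the same set $D_m$.*

**Proof.** The functions $g$ and $H$ have polynomial growth, so (R1), (9) and Step 1 hold. With $g_i=g(x_i,\Phi_i)$,

$$H(x_{i-1},\Phi_i)-h(x_{i-1})=[\nu(x_{i-1},\Phi_i)-g_{i-1}]+[g_i-g(x_{i-1},\Phi_i)]+[g_{i-1}-g_i].$$

The first bracket is a martingale difference and satisfies (10). The second tends to zero a.s. along times without a jump, by (9) and because $|\Phi_i|=O(i^\kappa)$ for every $\kappa>0$. For the third, note that $|g_i|=O(i^b)$ a.s. Summation by parts bounds $|\sum\gamma_i(g_{i-1}-g_i)|$ over any subinterval of $[2^j,2^{j+1})$ by $O(\gamma_{2^j}2^{jb})=O(2^{-3jb})$, which is summable in $j$. This gives (11), and Steps 3 and 4 apply unchanged. $\square$

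## 4. Examples: the need for regularity conditions

In each example,

$$D_1=[2,3],\quad D_2=[-1,1],\quad\xi_1=5/2,\quad x_0=\xi_2=1/2,\quad p_{jm}=1/2,$$

and $h(x)=-x$. Thus (O1) and (O2) hold with $x_1^*=x_*=0$. Conditions (4)–(7) and two of (R1)–(R3) also hold, yet $x_n$ does not converge to $0$.

**Example 4.1 (without (R1)).** Let $A=0$, $B=1$ and $\gamma_n=n^{-1/2}$, and let the $\eta_n$ be standard normal. Take $H(x,\phi)=-x+f(\phi)$ with $f(\phi)=\phi e^{\phi^2/4}$. Then $\mathbb Ef(\eta_0)=0$, and (R3) holds by dominated convergence. Since $\mathbb Ef(\eta_0)^2=\infty$, the independent events $\{|f(\eta_n)|>10\sqrt{n+1}\}$ have probabilities with infinite sum. Almost surely infinitely many of them occur, and each forces a jump. Hence $x_n\ge1/2$ infinitely often.

In the next two examples, $\eta_n\equiv1$, $\Phi_0=(1,0)^T$, and the gains satisfy (4) with $0<\gamma_n<1/2$. Let

$$A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad B(x)=\begin{pmatrix}\sigma(x)\\0\end{pmatrix},\qquad H(x,\phi)=-x+(1+x)\,\psi(\phi_1-\phi_2),$$

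where $\psi(0)=0$. For $n\ge2$, the two components of $\Phi_n(z)$ agree, so $h(z)=-z$. The true state, however, is $\Phi_{n+1}=(\sigma(x_n),\sigma(x_{n-1}))^T$ for $n\ge1$. If $\psi$ takes the value $1$ at every step, then $H=1$ at every step and $x_n\ge1/2$ for all $n$.

**Example 4.2 (without (R2)).** Let $\psi(u)=\min(1,|u|)$, and choose the gains so that $1,\gamma_1,\gamma_2,\dots$ are linearly independent over the rationals. We may then define $\sigma(\xi_m+t_k-t_n)=(-1)^k$ for $k>n\ge0$, and $\sigma=0$ elsewhere, in particular at $\xi_1$ and $\xi_2$. The first step has $\psi=1$. A step with $H=1$ from $\xi_1$ or $\xi_2$ causes no jump. By induction, $|\sigma(x_n)-\sigma(x_{n-1})|\ge1$ for all $n\ge1$, so $\psi=1$ at every step.

**Example 4.3 (without (R3)).** Let $\sigma(x)=x$ and $\psi(u)=1$ for $u\ne0$. The first step has $\psi=1$. A step with $H=1$ either increases the iterate or causes a jump from a point other than $\xi_1$ and $\xi_2$. By induction, consecutive iterates always differ, so $\psi=1$ at every step.

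## 5. Conclusion

Under Assumption 2.1, or under the conditions of Proposition 3.2, the convergence theorem of [8] reduces to the averaging property (11). Once that property is known, the argument is deterministic except for one observation: infinitely many jumps cannot all miss $\xi_M$. The same reduction applies to any other noise model for which (11) holds and the increments $x_{n+1-}-x_n$ tend to zero.
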